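\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}

\title{Debiasing Loadings and Scores in Poisson PCA When Expected Row and Column Totals Stay Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every row and column of a large matrix holds only a few counts, neither the scores nor the loadings of exponential family PCA can be estimated consistently, and bias corrections that expand around the true values lose their justification. We study the Poisson model of fixed rank when the two dimensions grow proportionally, the expected row and column totals are of a fixed order $m$, and the row and column parameters are independent draws from two unknown, nondegenerate distributions with bounded support. For $m$ above a constant, we determine the exact asymptotic trade-off between the bias and the mean square error of scores and loadings over all estimators. A polynomial-time procedure that does not know the two distributions comes arbitrarily close to it. The procedure is a geometrically damped iterative bootstrap applied to belief propagation, and it can make the bias exponentially small in $m$ at a mean square error of $O(1/m)$. With $m$ held fixed, it recovers the two distributions and, at the price of a larger variance, makes the bias arbitrarily small. For an open dense set of distributions this last conclusion holds for every $m>0$, even when most rows and columns are empty. For sign-symmetric distributions and small $m$, no estimator with bounded mean square error reduces the bias at all.
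\end{abstract}

\section{Introduction}

Word counts in short documents, play counts in recommender systems and read counts in shallow sequencing form large matrices in which almost every entry is zero. Such a matrix can grow in both directions without any single row or column becoming more informative. A typical user has played a handful of songs, and a typical song has been played a handful of times.

Exponential family PCA \citep{collins} summarizes these data by a low-rank factorization of the log-means into scores and loadings. \citet{huanglee} observed that the joint maximum likelihood estimates of both factors are biased for sparse counts. They corrected the loadings by the iterative bootstrap of \citet{scholz}, treated the remaining loading error as measurement error in a Poisson regression for the scores \citep{cook}, and applied the adjustment of \citet{firth}. Their guarantee assumes an expansion of the bias in inverse powers of the sample size. Their work raises two questions. Can the bias be removed when the counts are so sparse that the errors in the loadings and in the scores never vanish? If so, what is the smallest increase in mean square error that must be paid?

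The theory of nonlinear factor models does not cover this situation. Analytic and bootstrap corrections \citep{chen,xu} and recent results on optimal inference \citep{huanggu} let the information in every row and column diverge. Mixture methods for incidental parameters \citep{kiefer} and higher-order corrections for short panels \citep{dhaene,beyhum} allow little information per row, but the parameters shared by the rows must be known or consistently estimable. Empirical Bayes PCA \citep{zhong} allows both factors to remain noisy, but it concerns dense matrices with Gaussian noise.

Bounded totals have mostly been studied for random graphs. Spectral methods find a nontrivial correlation with the latent structure above the Kesten--Stigum threshold (see \citealp{dong}, for a recent result), and \citet{abbelisly} estimate the part of a graphon's spectral expansion that lies above that threshold. Exactly optimal accuracy is known for the symmetric two-class block model \citep{mns,yu} and for block models with finitely many classes and a strong signal \citep{chin}. These optimality results concern discrete labels and do not address bias.

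We answer both questions for fixed rank, proportional dimensions and bounded parameters drawn independently from two unknown, nondegenerate distributions. Let $m$ be the order of the expected row and column totals. The first result is that sparsity sets no lower limit on the bias. If $m$ exceeds a constant $m_0$, the bias can be made arbitrarily small and the two distributions can be recovered. For generic distributions this is true for every $m>0$. The second result is the exact optimal trade-off between bias and mean square error for $m\ge m_0$, together with a polynomial-time procedure that approaches it for each pair of distributions. The third is that, for $m\ge m_0$, a mean square error of $O(1/m)$ is compatible with a bias that is exponentially small in $m$.

Several ingredients are borrowed. Refining a rough spectral estimate by belief propagation and comparing it with an oracle on a tree is the strategy of \citet{mns}. Iterating a posterior-based bias correction appears in \citet{dhaene} and \citet{beyhum}. Identification from moments of degrees goes back to \citet{bickel}, and random splitting of edges is a standard device \citep{abbe}. There are two main new steps. One identifies the latent distributions from an arbitrarily small share of held-out counts. The other is a contraction inequality for belief propagation with continuous parameters.

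Section~\ref{sec:bg} sets up the model and gives two examples. Section~\ref{sec:method} describes the procedure, and Section~\ref{sec:theory} states its properties. Section~\ref{sec:end} discusses limitations. All proofs are in the Appendix.

\section{Background and Motivation}\label{sec:bg}

\subsection{Poisson PCA with bounded expected totals}

Let $X=[x_{ij}]$ be an $n\times d$ matrix and put $N=n+d$. Given the parameters, its entries are independent and
\begin{equation}\label{eq:model}
x_{ij}\sim\mathrm{Poisson}(\lambda_{ij}),\qquad
\lambda_{ij}=\frac mN\exp(\alpha_i+\mu_j+a_i^\top v_j),
\end{equation}
with scores $a_i\in\R^k$ and loadings $v_j\in\R^k$. The model of \citet{huanglee} is the case without row effects $\alpha_i$.

We call a row or a column a \emph{unit}. Rows form side $s=1$, columns form side $s=2$, and $\bar s$ is the side opposite to $s$. Write $n_1=n$ and $n_2=d$. The parameter $\xi_u\in\R^{k+1}$ of a unit $u$ is $(\alpha_i,a_i)$ or $(\mu_j,v_j)$. For a parameter $\xi$, let $\xi_0$ be its first coordinate and $a(\xi)$ the remaining $k$. Thus $a(\xi_u)$ is a score or a loading according to the side. The mean count between units $u$ and $w$ on opposite sides is $mK(\xi_u,\xi_w)/N$, where
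\[
K(\xi,\eta)=\exp\{\xi_0+\eta_0+a(\xi)^\top a(\eta)\}.
\]

\begin{assumption}\label{as:main}
As $N\to\infty$, $n_s/N\to\gamma_s\in(0,1)$. The parameters are independent, and those on side $s$ have distribution $G_s$ on $\B=\{\xi:|\xi|\le R\}$. Moreover,
\[
E\alpha_i=0,\quad Ea_i=Ev_j=0,\quad \mathrm{Cov}(v_j)=I_k,\quad \mathrm{Cov}(a_i)\succeq\kappa I_k,
\]
where $0<\kappa\le1$. The constants $k,R,\kappa,\gamma_1,m$ are fixed and known. The distributions $G_1,G_2$ are fixed and unknown.
\end{assumption}

The moment conditions are a normalization. Any compactly supported distributions with nonsingular score and loading covariances meet them after an affine change of parameters that preserves \eqref{eq:model}. Main effects may depend on the scores and loadings in any way. Knowing $m$ only means knowing the center of the allowed range of log-means.

Put $\bar K=\max_{\B\times\B}K$ and $\chi_s(\xi)=\int K(\xi,\eta)\,G_{\bar s}(d\eta)$. A unit on side $s$ with parameter $\xi$ has limiting expected total $m\gamma_{\bar s}\chi_s(\xi)$. In particular, a positive fraction of the rows and columns is empty.

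\subsection{Bias and mean square error}

The normalization leaves a common rotation of scores and loadings undetermined. An \emph{alignment} is a random orthogonal $k\times k$ matrix $O$, which may depend on both the data and the truth. It acts on $a(\xi)$ and leaves $\xi_0$ unchanged. Fix a side, and let $U$ be a uniformly chosen unit on it. For estimates $\hat a_u$, define
\begin{gather*}
\MSE=E|O\hat a_U-a(\xi_U)|^2,\qquad
\Bias^2=E\bigl|E[O\hat a_U\mid\xi_U]-a(\xi_U)\bigr|^2,\\
\Risk_t=\MSE+t\,\Bias^2\qquad(t\ge0).
\end{gather*}
The bias measures the systematic departure from the 45-degree line in a plot of estimates against true values. Minimizing $\Risk_t$ for each $t$ traces out the optimal trade-off. All statements below apply to both sides, and we usually omit $s$.

\subsection{Motivating examples}\label{sec:ex}

First take $k=1$, no row effects, and positive loadings before normalization. The expected total of a row then increases with its score. Rows with large totals tend to have large scores, and a column whose counts fall in such rows tends to have a large loading. This information is present however small $m$ is.

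Next suppose that both distributions are invariant under a change of sign of $a(\xi)$. Totals now say nothing about signs. The relative signs of two units can only be learned through chains of counts that connect them, and for small $m$ almost no pairs are connected. The procedure below uses both kinds of information.

\section{Methodology}\label{sec:method}

\subsection{Damped Iterative Bootstrap}

Consider first a single parameter $\xi\sim G$ and an observation $T$ with a known joint distribution. Write
\[
\pi_T(f)=E[f(\xi)\mid T],\qquad Pf(\xi)=E[\pi_T(f)\mid\xi].
\]
The operator $P$ is self-adjoint on $L^2(G)$, with $\langle f,Pf\rangle=E|\pi_T(f)|^2$ and $0\preceq P\preceq I$. It acts on vector functions coordinatewise. For a rule $Y=Y(T)$, let $\Risk_t(Y)=E|Y-a(\xi)|^2+tE|E[Y\mid\xi]-a(\xi)|^2$.

\begin{lemma}\label{lem:one}
The risk $\Risk_t(Y)$ is minimized by $Y^\circ=\pi_T(f)$, where
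\begin{equation}\label{eq:f}
f=(1+t)(I+tP)^{-1}a=\sum_{j\ge0}\Bigl(\frac t{1+t}\Bigr)^j(I-P)^ja .
\end{equation}
The minimum is
\begin{equation}\label{eq:r}
r_t=(1+t)\bigl\langle a,(I-P)(I+tP)^{-1}a\bigr\rangle=\sup_{b\in L^2(G)}D(b),
\end{equation}
where $D(b)=\|a\|^2-2t\langle a,b\rangle-t\|b\|^2-E|\pi_T(a-tb)|^2$. Every rule satisfies $\Risk_t(Y)\le r_t+(1+t)E|Y-Y^\circ|^2$.
\end{lemma}

The quantity $\pi_T(P^ja)$ is the average of the posterior mean after $j$ nested rounds of parametric resampling, each started from a posterior draw. Without damping, the first three terms of \eqref{eq:f} give $3\pi_T(a)-3\pi_T(Pa)+\pi_T(P^2a)$. These are the weights of the iterative bootstrap used by \citet{huanglee}. The optimal rule keeps all orders and damps them geometrically. It remains to decide what $T$ should be and to learn its distribution.

\subsection{Measurement Error Model}\label{sec:marks}

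Fix $\epsilon\in(0,1/4]$ and integers $J,L\ge1$. Assign each count independently to one of three matrices $X^0,X^1,X^2$, with probabilities $1-2\epsilon,\epsilon,\epsilon$. Given the parameters, these are independent Poisson matrices. Put $m'=(1-2\epsilon)m$.

We use $X^0$ to sort the units into cells. Let $Z$ be the indicator matrix of $X^0>0$, with every row and column that has more than $2m\bar K$ nonzero entries set to zero. For $u$ on side $s$, let $z_u\in\R^J$ be $\sqrt{n_s}$ times its coordinates in the $J$ leading left or right singular vectors of $Z$. Partition $\{|z|\le J\}$ into finitely many sets of diameter at most $1/J$, and add the complement as one more set. The \emph{cell} of $u$ records the set containing $z_u$ and the value of $\min(D_u,J)$, where $D_u$ is the total of $u$ in $X^0$. The number $q$ of possible cells depends only on $J$.

The \emph{mark} $y_u\in\{0,1,\dots\}^q$ of a row lists its $X^1$-counts summed over each cell of columns. The mark of a column is formed in the same way from $X^2$. Given the parameters and $X^0$, all coordinates of all marks are independent Poisson variables. The mean of $y_u$ is $F_s(\xi_u)$, where
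\begin{equation}\label{eq:F}
F_{s,l}(\xi)=\int K(\xi,\eta)\,\nu_{s,l}(d\eta),\qquad l=1,\dots,q,
\end{equation}
and $\nu_{s,l}$ puts mass $\epsilon m/N$ at the parameter of each unit in cell $l$ on side $\bar s$. The marks therefore follow an exact measurement error model, however inaccurate the cells are. We write $\Poi(y\mid z)$ for the product Poisson probability with mean vector $z$.

A \emph{marked model} $\omega=(G_1,G_2,F_1,F_2)$ consists of distributions as in Assumption~\ref{as:main} and functions of the form \eqref{eq:F}, where the $\nu_{s,l}$ are measures on $\B$ with $\sum_l\nu_{s,l}(\B)\le\epsilon m$. For a constant $M$, let $\Omega$ be the set of marked models such that
\begin{equation}\label{eq:sep}
|F_s(\xi)-F_s(\xi')|_1\ge|\xi-\xi'|/M\quad\text{for all }\xi,\xi'\in\mathrm{supp}\,G_s,\ s=1,2.
\end{equation}
This set is compact under weak convergence of the $G_s$ and uniform convergence of the $F_s$. The true marked model is denoted by $\omega_N$. It is random, because the cells are.

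\subsection{Belief Propagation}\label{sec:bp}

View a count matrix as a bipartite graph with one edge per count. Near a typical unit, the graph of $X$ resembles the following random tree. The root has parameter $\xi\sim G_s$. The parameters of the children of a unit on side $s$ with parameter $\xi$ form a Poisson process with intensity
\begin{equation}\label{eq:tree}
m\gamma_{\bar s}K(\xi,\eta)\,G_{\bar s}(d\eta).
\end{equation}
Under a marked model $\omega$, replace $m$ by $m'$ and give each unit an independent Poisson mark with mean $F_s(\xi)$. Let $T$ be the first $L$ generations below the root, together with the root and all marks, but without the parameters. Up to isomorphism, $T$ takes countably many values, with probabilities $p_\omega(T\mid\xi)$ and $p_\omega(T)$. If the root has mark $y$ and subtrees $T_1,T_2,\dots$, then
\begin{equation}\label{eq:bp}
\pi_T(d\xi)\propto G_s(d\xi)\,\Poi(y\mid F_s(\xi))\,
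e^{-m'\gamma_{\bar s}\chi_s(\xi)}\prod_j\int K(\xi,\eta)\,\pi_{T_j}(d\eta).
\end{equation}
In the last generation only the first two factors are present. This is the Poisson regression likelihood for a score, with each loading integrated against its own posterior.

Let $Y_\omega(T)$ and $r_t(\omega)$ be the optimal rule and risk of Lemma~\ref{lem:one} for this observation. Let $T_u$ be the marked neighborhood of radius $L$ of $u$ in $X^0$. We set $Y_\omega=0$ on neighborhoods that are not trees or have probability zero. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[htbp]
\caption{Bias correction for Poisson PCA with bounded expected totals}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X$; tuning constants $\epsilon,J,L,M,t$; a finite net $\Omega_0\subset\Omega$
\STATE Split $X$ into $X^0,X^1,X^2$, and compute the cells and marks.
\STATE On each side, compute the empirical distribution $\hat p$ of the neighborhoods $T_u$.
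\STATE Choose $\hat\omega\in\Omega_0$ minimizing $\|\hat p-p_\omega\|_1$, summed over the two sides.
\STATE Return $\hat a_u=Y_{\hat\omega}(T_u)$ for all $u$, and the distributions $\hat G_1,\hat G_2$ of $\hat\omega$.
\end{algorithmic}
\end{algorithm}

The net can be chosen with finitely supported distributions. Indeed, by Carath\'eodory's theorem, $G_s$ can be discretized on small pieces of its support without changing moments of order at most two. The functions \eqref{eq:f} are then finite tables that do not depend on the data. For fixed tuning, the running time is polynomial in $N$.

\section{Theoretical Results}\label{sec:theory}

Throughout, $m_0,C,c$ are positive constants depending only on $k,R,\kappa,\gamma_1$. A \emph{schedule} is a sequence of tuning choices for Algorithm~\ref{alg}, indexed by $h=1,2,\dots$, that does not depend on $N$, $G_1$ or $G_2$. The following condition generalizes the first example of Section~\ref{sec:ex}. It does not involve $m$.

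\begin{assumption}\label{as:tot}
There are an integer $\ell$ and a number $c_0>0$ such that, for $s=1,2$, the map
\[
H_s(\xi)=\Bigl(\int K(\xi,\eta)\,\chi_{\bar s}(\eta)^l\,G_{\bar s}(d\eta)\Bigr)_{l=0,\dots,\ell}
\]
satisfies $|H_s(\xi)-H_s(\xi')|\ge c_0|\xi-\xi'|$ on the support of $G_s$.
\end{assumption}

Let $W_1$ denote the Wasserstein distance.

\begin{theorem}\label{thm:bias}
There is a schedule with the following property. Suppose that Assumption~\ref{as:main} holds, and that $m\ge m_0$ or Assumption~\ref{as:tot} holds. Then the estimates are bounded for each $h$, uniformly in $N$, and with one alignment for both sides,
\[
\lim_{h\to\infty}\limsup_{N\to\infty}\bigl\{\Bias+E\,W_1(O\hat G_s,G_s)\bigr\}=0 .
\]
\end{theorem}

The bound on the estimates, and hence their variance, may grow with $h$. The next proposition shows that Assumption~\ref{as:tot} is generic and that Theorem~\ref{thm:bias} needs some condition beyond Assumption~\ref{as:main}.

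\begin{proposition}\label{prop:gen}
(a) Among all pairs of distributions on a given ball in $\R^{k+1}$, with the weak topology, there is an open dense set of pairs that, after normalization, satisfy Assumption~\ref{as:tot} and the distributional conditions of Assumption~\ref{as:main} for some $R,\kappa$.

(b) Under Assumption~\ref{as:main}, suppose that $G_1,G_2$ are invariant under a change of sign of $a(\xi)$ and that $m\bar K<1$. Then every sequence of estimators and alignments with bounded $\MSE$ has $\liminf_N\Bias^2\ge\|a\|^2$, the squared bias of the estimate zero.
\end{proposition}

We now turn to the optimal trade-off. In the unmarked tree \eqref{eq:tree}, let $\mathcal F_L$ be generated by the shape of the whole tree and the parameters in generations $L,L+1,\dots$. Put $\mathcal F_\infty=\bigcap_L\mathcal F_L$ and
\[
P_*f=E\bigl[E\{f(\xi)\mid\mathcal F_\infty\}\bigm|\xi\bigr],\qquad
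r_t^*=(1+t)\bigl\langle a,(I-P_*)(I+tP_*)^{-1}a\bigr\rangle .
\]
This is the risk of an oracle who knows $G_1,G_2$ and the true parameters of all distant units.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{as:main} hold and fix $t\ge0$.

(a) For every $m>0$, every sequence of estimators and alignments satisfies $\liminf_N\Risk_t\ge r_t^*$. The estimators may be randomized and may depend on $G_1,G_2$.

(b) If $m\ge m_0$, there is a schedule for which Algorithm~\ref{alg}, with one alignment for both sides, satisfies
\[
\lim_{h\to\infty}\limsup_{N\to\infty}\Risk_t=r_t^* .
\]
\end{theorem}

For $m\ge m_0$, then, nothing is lost in the limit by not knowing the distributions or by requiring polynomial time. The case $t=0$ gives the exact Bayes risk. The last theorem bounds the price of debiasing.

\begin{theorem}\label{thm:size}
Under Assumption~\ref{as:main}, if $m\ge m_0$, then $r_t^*\le C/m+te^{-cm}$ for all $t\ge0$. Consequently, Algorithm~\ref{alg} with $t=e^{cm}/m$ and the schedule of Theorem~\ref{thm:opt} satisfies, for all large $h$,
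\[
\limsup_N\MSE\le (C+2)/m,\qquad \limsup_N\Bias^2\le (C+2)e^{-cm}.
\]
\end{theorem}

The order $1/m$ is that of the inverse Fisher information for a score when the loadings are known exactly.

\citet{huanglee} also ask about overdispersed and zero-inflated counts. In the present regime, both can be allowed when they act independently on the entries.

\begin{corollary}\label{cor}
Theorems~\ref{thm:bias}--\ref{thm:size} remain true, with the same algorithm, if $x_{ij}\sim\mathrm{Poisson}(w_{ij}\lambda_{ij})$, where the $w_{ij}\ge0$ are independent of the parameters and are i.i.d.\ from a fixed distribution with mean one and finite variance.
\end{corollary}

Gamma multipliers give negative binomial counts, and scaled Bernoulli multipliers give zero-inflated Poisson counts.

\section{Conclusion and Discussion}\label{sec:end}

Under Assumption~\ref{as:main}, debiasing scores and loadings does not require consistent estimates of either. Once $m$ exceeds a constant, or generically for every $m$, the matrix determines the distributions of its latent parameters, and this suffices to make the bias arbitrarily small. In the first case a damped iterative bootstrap does so at the smallest possible cost.

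The results have clear limits. They give no rate in $N$. The constant $m_0$ and the net may be very large, so Algorithm~\ref{alg} shows what is attainable and is not a tested implementation. Bounded support excludes untruncated normal scores and loadings.

Optimality for $m<m_0$ is left open, and we do not expect it in full generality. Model \eqref{eq:model} contains bipartite block models, and for block models \citet{decelle} predict a range of degrees in which optimal inference is computationally hard. Natural next steps are to replace the net by a likelihood fit and to find the rate at which $G_1$ and $G_2$ can be learned.

\appendix
\section*{Appendix}

The constants $C,c$ may change from line to line, and $m_0\ge1$ is increased finitely many times. A constant $C'$ may also depend on $m$ and the tuning. On $\B\times\B$ we have $c\le K\le C$, and the derivatives of $K$ of order at most two are bounded by $C$. Put $\bar a(\xi)=(1,a(\xi))$, so that $\nabla_\xi K(\xi,\eta)=K(\xi,\eta)\bar a(\eta)$. We repeatedly use the following fact.

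\medskip\noindent
(P) On a compact subset of $[0,\infty)^q$, finite linear combinations of the functions $z\mapsto\Poi(y\mid z)$ are uniformly dense in the continuous functions.

\medskip\noindent
Indeed, these combinations are exactly the polynomials multiplied by $e^{-|z|_1}$.

\section{Proof of Lemma~\ref{lem:one}}

Let $\beta=E[Y\mid\xi]-a$. For every $b$, we have $\|\beta\|^2=2E[(Y-a)^\top b]-\|b\|^2+\|\beta-b\|^2$. Completing the square in $Y$ gives
\begin{equation}\label{eq:dual}
\Risk_t(Y)=D(b)+E|Y-\pi_T(a-tb)|^2+t\|\beta-b\|^2 .
\end{equation}
Take $b=Pf-a=-(I-P)(I+tP)^{-1}a$. Then $a-tb=f$, and both squares vanish at $Y=Y^\circ$. Hence $Y^\circ$ minimizes $\Risk_t$ and $b$ maximizes $D$. Since $\langle f,Pf\rangle=\langle a-tb,a+b\rangle$, the common value is $-(1+t)\langle a,b\rangle$, which is \eqref{eq:r}. The last claim follows from \eqref{eq:dual} and $\|\beta-b\|^2\le E|Y-Y^\circ|^2$. \qed

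\section{Properties of the Fitted Model}

In this appendix $\epsilon,J,L,M$ are fixed.

We first recall the standard local approximation \citep{bjr}. Explore the graph of $X$ from a given unit, revealing parameters as units are reached. After boundedly many steps, each unexplored unit independently becomes a neighbor of the current unit, with parameter in $d\eta$, with probability $(1+O(1/N))(m/N)K(\xi,\eta)G_{\bar s}(d\eta)$. Multiple edges and returns to explored units have probability $O(1/N)$. Hence neighborhoods of fixed radius, with their parameters, converge in total variation to those of the tree \eqref{eq:tree}. For two starting units, the neighborhoods are disjoint with probability tending to one and converge jointly to independent trees. The same holds for $X^0$ with $m'$ in place of $m$.

By Chebyshev's inequality, the average over units of a bounded measurable function of the neighborhood differs from its tree expectation by $o_P(1)$. The function may vary with $N$, provided it is nonrandom and uniformly bounded. We call this \emph{local convergence}.

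\begin{lemma}\label{lem:lln}
For nonrandom, uniformly bounded measurable functions $b_N$,
\[
\sum_T\Bigl|\frac1{n_s}\sum_u 1\{T_u=T\}\,b_N(\xi_u)-\int p_{\omega_N}(T\mid\xi)\,b_N(\xi)\,G_s(d\xi)\Bigr|\to0
\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Fix $T$ and condition on the parameters and $X^0$. The marks are independent, and only a vanishing fraction of pairs of neighborhoods intersect. Thus the conditional variance of the average tends to zero.

Its conditional mean is an average of terms $\phi_F(u)b_N(\xi_u)$. Here $\phi_F(u)$ is the probability that marks with mean functions $F=(F_1,F_2)$ turn the neighborhood of $u$ into $T$. For each fixed $F$, local convergence applies to this average. Both $\phi_F$ and $p_\omega(T\mid\xi)$ are Lipschitz in $F$, with a constant depending only on $T$ and $q$, and $F$ ranges over a compact set. The convergence is therefore uniform in $F$, and it holds at the random $F$ of $\omega_N$.

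Finally, the distributions $p_\omega$ are uniformly tight. The case $b_N=1$ then shows that the empirical mass outside a suitable finite set of trees is small, so we may sum over $T$.
\end{proof}

\begin{lemma}\label{lem:id}
(a) For fixed $t$, $|Y_\omega|\le C'$ and $r_t(\omega)$ is continuous on $\Omega$. As $t\to\infty$, $\sup_\Omega r_t(\omega)/(1+t)\to0$.

(b) For fixed $t$ and $\delta>0$, there is $\delta'>0$ with the following property. If $\omega,\omega'\in\Omega$ and $\|p_\omega-p_{\omega'}\|_1\le\delta'$ on both sides, then some orthogonal $O$ satisfies, on both sides,
\[
W_1(OG_s',G_s)+(1+t)E_\omega|OY_{\omega'}-Y_\omega|^2\le\delta .
\]
\end{lemma}

\begin{proof}
(a) By induction on the depth, $p_\omega(T\mid\xi)$ is jointly continuous in $(\omega,\xi)$. By Scheff\'e's lemma, $\omega\mapsto p_\omega$ is continuous into $\ell^1$. Let $d_T$ be the number of children of the root plus the sum of the coordinates of its mark. Given $\xi$, it is Poisson with mean at most $m\bar K$. By \eqref{eq:F} and \eqref{eq:bp}, $p_\omega(T\mid\xi')\le C'C^{d_T}p_\omega(T)$. Hence the kernel of $P$ with respect to $G_s$,
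\[
\sum_T p_\omega(T\mid\xi)\,p_\omega(T\mid\xi')/p_\omega(T)\qquad(0/0=0),
\]
is a uniformly convergent series of continuous functions of $(\omega,\xi,\xi')$.

The function $f_\omega$ in \eqref{eq:f} has $L^2$ norm at most $(1+t)R$ and solves $f=(1+t)a-tPf$. This equation extends it to $\B$ and shows that the family $\{f_\omega\}$ is bounded and equicontinuous. The solution is unique, so $f_\omega$ is continuous in $\omega$ in the uniform norm. Therefore $Y_\omega$ is bounded, $Y_\omega(T)$ is continuous in $\omega$ wherever $p_\omega(T)>0$, and $r_t(\omega)=(1+t)\langle a,a-Pf_\omega\rangle$ is continuous.

If $Pg=0$, then $\pi_T(g)=0$, so $g$ is orthogonal to every $\Poi(y\mid F_s(\cdot))$. By (P) and \eqref{eq:sep}, $g=0$. The spectral theorem and \eqref{eq:r} now show that $r_t(\omega)/(1+t)$ decreases to zero. Dini's theorem makes the convergence uniform.

(b) Suppose first that $p_\omega=p_{\omega'}$ on both sides. The distribution of the root mark determines the image of $G_s$ under $F_s$, by (P). On side 1, the expectation of $1\{\text{root mark}=y\}$ times the number of children with mark $y'$ is
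\[
m'\gamma_2\iint K(\xi,\eta)\,\Poi(y\mid F_1(\xi))\,\Poi(y'\mid F_2(\eta))\,G_1(d\xi)\,G_2(d\eta).
\]
These expectations determine the image of $K\cdot(G_1\otimes G_2)$ under $(F_1,F_2)$. By \eqref{eq:sep}, the maps $(F_s')^{-1}\circ F_s$ therefore carry $G_s$ to $G_s'$ and preserve $K$. Denoting images by primes, we have almost surely
\[
\alpha'+\mu'+a'^\top v'=\alpha+\mu+a^\top v .
\]
Averaging over the row parameter gives $\mu'=\mu$. Averaging over the column parameter then gives $\alpha'=\alpha$. Multiplying $a'^\top v'=a^\top v$ by $v'$ and averaging gives $a'=Qa$, with $Q=Ev'v^\top$. Since $\mathrm{Cov}(a)$ is nonsingular, $v=Q^\top v'$, and so $Q^\top Q=I$. The two joint distributions of $(\xi,T)$ thus differ only by the rotation $Q$, and the quantity in (b) vanishes for $O=Q^\top$.

If (b) failed, compactness would give convergent sequences of counterexamples whose limits satisfy $p_\omega=p_{\omega'}$. The boundedness and continuity proved in (a) would then contradict the previous paragraph.
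\end{proof}

\begin{lemma}\label{lem:plug}
Fix $t$ and $\delta>0$. There is a net $\Omega_0$, not depending on the true distributions, with the following property. If $\Pr(\omega_N\in\Omega)\to1$, then for a suitable alignment, on both sides,
\[
\limsup_N E\,W_1(O\hat G_s,G_s)\le\delta,\qquad
\limsup_N\Risk_t\le\sup_\omega r_t(\omega)+\delta .
\]
The supremum is over those $\omega\in\Omega$ whose distributions are the true ones.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lln}, $\|\hat p-p_{\omega_N}\|_1\to0$ in probability. The map $\omega\mapsto p_\omega$ is uniformly continuous. For a fine net we thus have $\|p_{\hat\omega}-p_{\omega_N}\|_1\le\delta'$ with probability tending to one. On this event take $O$ from Lemma~\ref{lem:id}(b), and put $Y=OY_{\hat\omega}$.

Let $\beta_N(\xi)=E[O\hat a_U\mid\xi_U=\xi]-a(\xi)$, a bounded nonrandom function. Lemma~\ref{lem:lln} controls a sum of absolute values over $T$, so its terms may be multiplied by the bounded random values $Y(T)$ or $|Y(T)|^2$. Applying it with $b_N=1$ and with the coordinates of $a$ and $\beta_N$ gives
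\begin{align*}
\MSE&=E\,E_{\omega_N}|Y-a|^2+o(1),\\
\|\beta_N\|^2&=E\,E_{\omega_N}[(Y-a)^\top\beta_N]+o(1)
\le\tfrac12\|\beta_N\|^2+\tfrac12E\bigl\|E_{\omega_N}[Y\mid\xi]-a\bigr\|^2+o(1).
\end{align*}
The rule $Y$ is held fixed in the inner expectations. Up to $o(1)$, $\Risk_t$ is therefore at most the expected risk of $Y$ under $\omega_N$. The last claim of Lemma~\ref{lem:one} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}

\begin{lemma}\label{lem:mono}
There is $\delta_0>0$, depending only on $k,R,\kappa$, with the following property. Let $\eta,\hat\eta$ be random points of $\B$ with $E\bar a(\eta)\bar a(\eta)^\top\succeq(\kappa/2)I$ and $E|\hat\eta-\eta|^2\le\delta_0$. Then $\Phi(\xi)=E[K(\xi,\eta)\bar a(\hat\eta)]$ satisfies, on $\B$,
\[
x^\top\nabla\Phi(\xi)\,x\ge c|x|^2,\qquad |\Phi(\xi)-\Phi(\xi')|\ge c|\xi-\xi'| .
\]
\end{lemma}

\begin{proof}
The Jacobian is $E[K\bar a(\hat\eta)\bar a(\eta)^\top]$. It lies within $C\sqrt{\delta_0}$ of $E[K\bar a(\eta)\bar a(\eta)^\top]\succeq cI$. For small $\delta_0$ this gives the first bound. Integration along a segment gives the second.
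\end{proof}

The moment condition holds for $G_1,G_2$ and, with probability tending to one, for their empirical versions. Moreover, if $\hat\xi\in\B$ minimizes $|\Phi(\cdot)-z|$, then
\begin{equation}\label{eq:invert}
|\hat\xi-\xi|\le C|z-\Phi(\xi)|\qquad\text{for all }\xi\in\B .
\end{equation}

\begin{lemma}\label{lem:sep}
We have $\Pr(\omega_N\in\Omega)\to1$ in each of two cases:

(a) $m\ge m_0$, $J\ge m$ and $M\ge C/(\epsilon m)$;

(b) Assumption~\ref{as:tot} holds, $J\ge J_0$ and $M\ge M_0$, where $J_0,M_0$ depend on the true model and on $\epsilon$.
\end{lemma}

\begin{proof}
All statements hold with probability tending to one.

(a) We use Theorem 1.1 of \citet{llv} in the following form. Let a graph on $N$ vertices have independent edges with largest probability $\rho/N$. With probability at least $1-1/N$, if deleting all edges at some set of at most $10N/\rho$ vertices leaves maximum degree $\rho'$, then the new adjacency matrix is within an absolute constant times $\sqrt\rho+\sqrt{\rho'}$ of the original expectation in operator norm.

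Here $\rho\le m\bar K$. By local convergence and Chebyshev's inequality, the fraction of units trimmed in forming $Z$ is at most $2/(m\bar K)$. Let $\Lambda^0$ be the mean of $X^0$ given the parameters. It differs from the mean of the indicator matrix by $O(1/N)$ in norm. Hence $\|Z-\Lambda^0\|\le C\sqrt m$.

Since $\|\Lambda^0\|_F\le Cm$ and $J\ge m$, the $(J+1)$th singular value of $Z$ is at most $C\sqrt m$. The projection $\Pi$ onto its $J$ leading left singular vectors therefore satisfies $\|(I-\Pi)\Lambda^0\|\le C\sqrt m$. Multiplying $\Lambda^0/m'$ by the matrix with rows $(1,v_j^\top)$ gives the matrix with rows $\Phi_N(\xi_i)^\top$, where
\[
\Phi_N(\xi)=\frac1N\sum_{\text{columns }w}K(\xi,\xi_w)\,\bar a(\xi_w).
\]
Projecting this matrix by $\Pi$, we find a matrix $\Gamma$ with $\|\Gamma\|\le C$ and $n^{-1}\sum_i|\Phi_N(\xi_i)-\Gamma z_i|^2\le C/m$.

As $n^{-1}\sum_i|z_i|^2=J$, at most a fraction $1/J$ of the rows have $|z_i|>J$. Replace each $z_i$ by a fixed representative of its set in the partition, and apply \eqref{eq:invert} to $\Phi_N$. This gives points $\hat\xi_i\in\B$, constant on cells, with
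\[
n^{-1}\sum_i|\hat\xi_i-\xi_i|^2\le C/m\le\delta_0 .
\]
Lemma~\ref{lem:mono} now applies to the map $\eta\mapsto n^{-1}\sum_iK(\eta,\xi_i)\bar a(\hat\xi_i)$. This map is a linear combination of the $F_{2,l}(\eta)$ with coefficients of norm at most $C/(\epsilon m)$. That proves \eqref{eq:sep} for $s=2$, and $s=1$ is symmetric.

(b) Let $(D)_l$ be the falling factorial. For $l=0,\dots,\ell$, consider
\[
\xi\mapsto\frac1{n_{\bar s}}\sum_{w\text{ on side }\bar s}K(\xi,\xi_w)\,
\frac{(D_w)_l\,1\{D_w<J_0\}}{(m'\gamma_s)^l}.
\]
For $J\ge J_0$, these are linear combinations of the coordinates of $F_s$, with coefficients bounded independently of $J$ and $N$. By local convergence and equicontinuity, they converge in $C^1(\B)$ in probability. As $J_0\to\infty$, the limit tends in $C^1(\B)$ to $H_s$, by the formula for Poisson factorial moments. For large $J_0$, the difference from $H_s$ thus has Lipschitz constant below $c_0/2$, and \eqref{eq:sep} follows.
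\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
At stage $h$, take $\epsilon=1/4$, $L=1$ and $J=M=h$. If $\Omega$ is empty, return zero. Otherwise use Lemma~\ref{lem:id}(a) to choose $t$ with $\sup_\Omega r_t/(1+t)\le1/h$, and take the net of Lemma~\ref{lem:plug} with $\delta=1/h$. These choices do not involve the true distributions. Lemma~\ref{lem:sep} applies for all large $h$. Since $\Bias^2\le\MSE$, we have $\Bias^2\le\Risk_t/(1+t)$. Lemma~\ref{lem:plug} gives $\limsup_N\Bias^2\le2/h$ and $\limsup_NE\,W_1(O\hat G_s,G_s)\le1/h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}

Write $\pi^*_L(f)=E[f(\xi)\mid\mathcal F_L]$ for $L\le\infty$. For finite $L$, the Markov property shows that it depends only on the shape up to generation $L$ and the parameters in that generation. By reverse martingale convergence, $\pi_L^*(f)\to\pi_\infty^*(f)$ in $L^2$. Let $D_L$ be the function $D$ of Lemma~\ref{lem:one} for $\mathcal F_L$. Then
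\begin{equation}\label{eq:DL}
r_t^*=\sup_b\lim_{L\to\infty}D_L(b),
\end{equation}
and it suffices to take bounded $b$.

\subsection{The lower bound}

We may restrict to a subsequence along which $\Risk_t$, and hence $E|\hat a_U|^2$, is bounded. Include any independent randomization in $X$. Fix $L\ge1$ and a bounded $b$, and put $f=a-tb$. Let $\pi^*_{L,u}(f)$ be $\pi_L^*(f)$ evaluated on the neighborhood of $u$ in $X$, using the true parameters at distance $L$. Set it to zero if the neighborhood is not a tree. Put $\zeta_u=f(\xi_u)-\pi^*_{L,u}(f)$.

Let $I_u$ be the set of units at distance less than $L$ from $u$. Condition on $X$ and all parameters outside $I_u$. With respect to their product prior, the parameters in $I_u$ have density proportional to
\[
\prod_{\text{edges }ww'\text{ meeting }I_u}K(\xi_w,\xi_{w'})\;
\exp\Bigl\{-\frac mN\sum_{\text{row--column pairs }ww'\text{ meeting }I_u}K(\xi_w,\xi_{w'})\Bigr\}.
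\]
The size of $I_u$ is tight. By the uniform law of large numbers, the exponent equals $-\sum_{w\in I_u}m\gamma_{\bar s}\chi_s(\xi_w)+o_P(1)$, where $s$ is the side of $w$. The error is uniform over the values of the parameters in $I_u$. Without the error term, this is exactly the posterior on the tree. So the conditional expectation of $\zeta_u$ tends to zero in probability.

For $u'\ne u$, the two neighborhoods are disjoint with probability tending to one. On this event, which is determined by $X$, the variable $\zeta_{u'}$ is fixed by the conditioning. Thus the bounded matrix $\Sigma_{uu'}=E[\zeta_u^\top\zeta_{u'}\mid X]$ satisfies $E\|\Sigma\|_F/n_s\to0$. Moreover,
\[
E\Bigl[\Bigl\|\frac1{n_s}\sum_u\hat a_u\zeta_u^\top\Bigr\|_F^2\Bigm|X\Bigr]
\le\frac{\|\Sigma\|_F}{n_s}\cdot\frac1{n_s}\sum_u|\hat a_u|^2 .
\]
By the Cauchy--Schwarz inequality, $n_s^{-1}\sum_u\hat a_u\zeta_u^\top\to0$ in $L^1$. Consequently $E[Y^\top\zeta_U]\to0$ for $Y=O\hat a_U$, whatever the alignment. As in \eqref{eq:dual},
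\begin{align*}
\Risk_t&\ge E|Y|^2-2E[Y^\top f(\xi_U)]+\|a\|^2-2t\langle a,b\rangle-t\|b\|^2\\
&\ge-E|\pi^*_{L,U}(f)|^2+\|a\|^2-2t\langle a,b\rangle-t\|b\|^2-o(1)=D_L(b)-o(1).
\end{align*}
The last step uses local convergence. Now \eqref{eq:DL} proves part (a).

\subsection{Contraction}

A \emph{channel} $Q$ specifies, for each side, the distribution of an observation given a unit's parameter. Posteriors always refer to the prior $G_s$, and $\Var(\pi)$ is the trace of the covariance of $\pi$. Call $Q$ \emph{good} if $E\,\Var(\pi_T)\le\delta_0$ on both sides. The \emph{successor} $Q^+$ generates the children of a unit by \eqref{eq:tree} and reports their conditionally independent $Q$-observations.

Let $Q$ be good, and let $\hat\eta$ be the posterior mean of a child's parameter given its own observation. Under $Q^+$, the statistic
\begin{equation}\label{eq:S}
S=(m\gamma_{\bar s})^{-1}\sum_{\text{children}}\bar a(\hat\eta)
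\end{equation}
has conditional mean $\Phi(\xi)$, with $\Phi$ as in Lemma~\ref{lem:mono}. Bernstein's inequality for Poisson sums gives $\Pr(|S-\Phi(\xi)|>x\mid\xi)\le Ce^{-cmx^2}$ for $x\le C$. Since $\B$ is bounded, the estimate $\hat\xi$ in \eqref{eq:invert} with $z=S$ satisfies
\begin{equation}\label{eq:mom}
E\bigl[|\hat\xi-\xi|^j\bigm|\xi\bigr]\le(Cj/m)^{j/2},\qquad j\ge1 .
\end{equation}
Hence $Q^+$ is good for $m\ge m_0$. In addition, the posterior $\pi$ given any observation that determines the $Q^+$-observation satisfies
\begin{equation}\label{eq:var}
E\bigl[\Var(\pi)^2\bigr]\le C/m^2 .
\end{equation}

Suppose that the observation $T'$ of a channel $Q'$ is a function of the observation $T$ of $Q$. Define
\[
\Delta(Q,Q')=\max_s\ \sup_{f\ \text{1-Lipschitz}}E\{\pi_T(f)-\pi_{T'}(f)\}^2 .
\]

\begin{lemma}\label{lem:contract}
If $Q'$ is good and $m\ge m_0$, then $\Delta(Q^+,Q'^+)\le(C/m)\Delta(Q,Q')\le\frac12\Delta(Q,Q')$.
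\end{lemma}

\begin{proof}
Put $\psi_T(\xi)=\pi_T(K(\xi,\cdot))$, which lies in $[c,C]$ and is $C$-Lipschitz. Given the parent's parameter $\xi$, the observations of the children form a Poisson process. Its intensity is $m\gamma_{\bar s}\psi_T(\xi)$ times the marginal distribution of $T$. A child thus multiplies the parent's posterior by $\psi_T$, or by $\psi_{T'}$ if only $T'$ is seen.

Give each child an independent uniform time in $[0,1]$. At time $\theta$, reveal all times, all coarse observations $T'$, and the fine observations $T$ of the children with time at most $\theta$. Let $\pi_\theta$ be the resulting posterior. For 1-Lipschitz $f$, the martingale $\pi_\theta(f)$ moves only at the children's times, so $E\{\pi_1(f)-\pi_0(f)\}^2$ is the expected sum of its squared jumps.

The Mecke formula \citep[Theorem 4.1]{last} expresses an expected sum over Poisson points as an integral over one added independent point. Since $\psi_T\le C$, it gives
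\[
E\{\pi_1(f)-\pi_0(f)\}^2\le Cm\int_0^1E\,\Xi_\theta^2\,d\theta,\qquad
\Xi_\theta=\frac{\pi_\theta(f\psi_T)}{\pi_\theta(\psi_T)}-\frac{\pi_\theta(f\psi_{T'})}{\pi_\theta(\psi_{T'})},
\]
where $T$ has its marginal distribution and is independent of $\pi_\theta$.

Let $g=\psi_T/\psi_{T'}$ and $\tilde\pi\propto\psi_{T'}\pi_\theta$. Then $\Xi_\theta=\mathrm{Cov}_{\tilde\pi}(f,g)/\tilde\pi(g)$. Since $g\ge c$ and $\tilde\pi\le C\pi_\theta$,
\[
\Xi_\theta^2\le C\,\Var(\pi_\theta)\iint\{g(\xi)-g(\xi')\}^2\,\pi_\theta(d\xi)\,\pi_\theta(d\xi').
\]
With $\varphi=\psi_T-\psi_{T'}$, we have
\[
|g(\xi)-g(\xi')|\le C|\varphi(\xi)-\varphi(\xi')|+C|\xi-\xi'|\,|\varphi(\xi')| .
\]
The functions $K(\xi,\cdot)-K(\xi',\cdot)$ and $K(\xi',\cdot)$ have Lipschitz constants $C|\xi-\xi'|$ and $C$. The definition of $\Delta$ therefore gives $E\{g(\xi)-g(\xi')\}^2\le C|\xi-\xi'|^2\Delta(Q,Q')$ for fixed $\xi,\xi'$. By independence and \eqref{eq:var},
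\[
E\,\Xi_\theta^2\le C\Delta(Q,Q')\,E\bigl[\Var(\pi_\theta)^2\bigr]\le C\Delta(Q,Q')/m^2 . \qedhere
\]
\end{proof}

\subsection{Amplification}

A single mark is nearly uninformative when $\epsilon$ is small. The next lemma shows that the marks of a deep generation are jointly informative, with $m_0$ independent of $\epsilon$. It uses Kesten--Stigum sums.

\begin{lemma}\label{lem:amp}
Let $m\ge m_0$, and fix $\epsilon,J,M$. There is $L_0$ such that, for every $\omega\in\Omega$, the marked tree of depth $L_0$ is a good channel.
\end{lemma}

\begin{proof}
Fix $\omega$. On $\mathcal H=L^2(\gamma_1G_1)\oplus L^2(\gamma_2G_2)$, define $\mathcal Kf(\xi)=\gamma_{\bar s}\int K(\xi,\eta)f(\eta)\,G_{\bar s}(d\eta)$ for $\xi$ on side $s$. This operator is self-adjoint, with Hilbert--Schmidt norm at most $C$. Let $\Pi$ project onto the finitely many eigenfunctions whose eigenvalues have modulus at least $m^{-1/4}$. Let $\phi$ be one of them, with unit norm and eigenvalue $\sigma$.

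By (P) and \eqref{eq:sep}, the functions $E[g(y)\mid\xi]$, with $g$ bounded and allowed to depend on the side, form a dense subspace of $\mathcal H$. So $\Pi$ maps this subspace onto its finite-dimensional range. Choose $g$ whose mean function $f_0$ satisfies $\Pi f_0=\phi$, and put
\[
S_L=(m'\sigma)^{-L}\sum_{w\text{ in generation }L}g(y_w).
\]
The conditional mean of $S_L$ given the root parameter is $f_L=(\mathcal K/\sigma)^Lf_0$. It tends to $\phi$ in $\mathcal H$, because the eigenvalues outside the range of $\Pi$ have modulus less than $|\sigma|$. By the variance formula for Poisson sums, the conditional variance $V_L$ satisfies
\[
V_L=\frac{\mathcal K(V_{L-1}+f_{L-1}^2)}{m'\sigma^2},\qquad
\|V_L\|_\infty\le Cm^{-1/2}\bigl(\|V_{L-1}\|_\infty+\|f_{L-1}\|^2\bigr).
\]
For $m\ge m_0$, it follows that $\limsup_LE\{S_L-\phi(\xi)\}^2\le Cm^{-1/2}$, whatever the size of $g$.

Now $\|(I-\Pi)\mathcal K\bar a\|\le Cm^{-1/4}$. By the Cauchy--Schwarz inequality and the Hilbert--Schmidt bound, the norms of the coefficients of $\mathcal K\bar a$ in the eigenbasis sum to at most $C$. A linear combination of the statistics $S_L$ thus estimates $\mathcal K\bar a(\xi)$ with limiting mean square error at most $Cm^{-1/2}$. On side $s$, $\mathcal K\bar a$ is $\gamma_{\bar s}$ times the map of Lemma~\ref{lem:mono} with $\hat\eta=\eta$. By \eqref{eq:invert}, the limit of $E\,\Var(\pi_T)$ as $L\to\infty$ is at most $Cm^{-1/2}<\delta_0$.

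Finally, $E\,\Var(\pi_T)$ is continuous in $\omega$ and nonincreasing in $L$. Compactness of $\Omega$ gives a common $L_0$.
\end{proof}

\subsection{The upper bound}

At stage $h$, choose $\epsilon$ so small that deleting each edge of the tree \eqref{eq:tree} with probability $2\epsilon$ leaves the first $h$ generations intact with probability at least $1-1/h$. This choice depends only on $h$ and $m\bar K$. Take $J,M$ from Lemma~\ref{lem:sep}(a), take $L=h+L_0$ with $L_0$ from Lemma~\ref{lem:amp}, and take the net of Lemma~\ref{lem:plug} with $\delta=1/h$. By that lemma and part (a), it remains to show that
\[
\limsup_{h\to\infty}\ \sup_\omega r_t(\omega)\le r_t^*,
\]
where $\omega\in\Omega$ has the true distributions.

Fix $\delta>0$. The square root of the risk is $\sqrt{1+t}$-Lipschitz in the rule for the $L^2$ norm, and Lipschitz functions are dense in $L^2(G_s)$. By Lemma~\ref{lem:one}, there is a Lipschitz $f$ with $\Risk_t(\pi^*_\infty(f))\le r_t^*+\delta$.

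Let $Q'$ be the marked tree of depth $L_0$ under $\omega$, which is good. Let $Q$ report this observation together with the exact parameter. The $h$th successor of $Q$ has posterior $\pi_h^*$. Let $Y'$ be the posterior mean of $f$ under the $h$th successor of $Q'$. All successors of $Q'$ are good, so Lemma~\ref{lem:contract} gives
\[
E|Y'-\pi_h^*(f)|^2\le C\,\mathrm{Lip}(f)^2\,2^{-h}.
\]
Delete each edge in the first $h$ generations with probability $2\epsilon$, keep the component of the root, and add marks to its generations $0,\dots,h-1$. The result is the marked tree of depth $L$ under $\omega$. Apply the rule $Y'$ to it, ignoring the added marks. This rule is bounded by $\|f\|_\infty$, and its value is unchanged with probability at least $1-1/h$. It therefore tends to $\pi_\infty^*(f)$ in $L^2$ as $h\to\infty$, uniformly in $\omega$. Hence $\limsup_h\sup_\omega r_t(\omega)\le r_t^*+\delta$, and $\delta$ was arbitrary. \qed

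\section{Proof of Theorem~\ref{thm:size}}

The channel that reports the exact parameter is good, and so are its successors. By \eqref{eq:DL}, it suffices to bound $r_t$ for $Q^+$, uniformly over good channels $Q$. We may use a randomized rule, since averaging out the randomization preserves the bias and does not increase the mean square error. We estimate a Taylor polynomial from split samples, a classical device \citep{nem}.

Split the children at random into two halves. From the first half, with \eqref{eq:S} rescaled accordingly, compute $\hat\xi$ satisfying \eqref{eq:mom}. Put $z_0=\Phi(\hat\xi)$ and $z=\Phi(\xi)$.

The map $\Phi$ is entire, is bounded by $C$ on the complex unit neighborhood of $\B$, and has inverse Jacobian bounded by $C$ on $\B$. By the holomorphic inverse function theorem, it has a bounded local inverse on a complex ball of radius $c$ about $z_0$. By Lemma~\ref{lem:mono}, after decreasing $c$, this inverse sends $z$ to $\xi$ whenever $z$ lies in the ball. Let $A_j$ be the $j$-linear Taylor coefficient of $a\circ\Phi^{-1}$ at $z_0$. Cauchy's estimates give $\|A_j\|\le C^j$ for $j\ge1$, and for every $j_0\ge1$,
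\begin{equation}\label{eq:taylor}
\Bigl|a(\xi)-a(\hat\xi)-\sum_{1\le j<j_0}A_j[z-z_0,\dots,z-z_0]\Bigr|\le(C|z-z_0|)^{j_0}.
\end{equation}
They give \eqref{eq:taylor} directly when $|z-z_0|\le c/2$. Otherwise the left side is at most $C^{j_0}$, and \eqref{eq:taylor} holds after enlarging $C$.

For each $j$, split the second half at random into $j$ batches. These give conditionally independent versions $S^{j,1},\dots,S^{j,j}$ of \eqref{eq:S}, each with mean $z$ and total variance at most $Cj/m$. Define
\[
Y=a(\hat\xi)+\sum_{1\le j<j_0}A_j[S^{j,1}-z_0,\dots,S^{j,j}-z_0].
\]
Given $\xi$ and $\hat\xi$, the mean of $Y$ is the Taylor polynomial in \eqref{eq:taylor}. By \eqref{eq:mom}, the bias is at most $(Cj_0/m)^{j_0/2}$ for every $\xi$. The $j$th term has second moment at most $C^jE(|z-z_0|^2+j/m)^j\le(Cj/m)^j$.

Choose $j_0=\lceil cm\rceil$ with $c$ so small that $Cj_0/m\le1/4$ for $m\ge m_0$. Then the squared bias is at most $e^{-cm}$, and
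\[
\bigl(E|Y-a(\xi)|^2\bigr)^{1/2}\le Cm^{-1/2}+\sum_{j\ge1}(Cj/m)^{1/2}2^{-(j-1)}\le Cm^{-1/2}.
\]
This proves the bound on $r_t^*$. The remaining claims follow from Theorem~\ref{thm:opt}(b), since $\MSE\le\Risk_t$ and $\Bias^2\le\Risk_t/t$. \qed

\section{Proofs of Proposition~\ref{prop:gen} and Corollary~\ref{cor}}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
(a) Take $\ell=2k+2$. The pairs for which $H_1$ has a positive lower Lipschitz constant on the whole ball form an open set, because $H_1$ depends continuously on the pair in the $C^1$ norm. We show that this set is dense by Whitney's dimension count.

Fix $G_1$, so that $\chi_2(\mu,v)=e^\mu\chi_2(0,v)$ is fixed. Choose affinely independent $v_0,\dots,v_k$ and distinct $\mu_0,\dots,\mu_\ell$ such that all $(\mu_i,v_j)$ lie in the ball. Add small masses $w_{ij}>0$ to $G_2$ at these points. Apart from the normalizing factor, this adds $\Gamma z(\xi)$ to $H_1(\xi)$, where
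\[
z(\alpha,a)=\bigl(e^{\alpha+a^\top v_j}\bigr)_{j=0}^k,\qquad
\Gamma_{lj}=\chi_2(0,v_j)^l\sum_iw_{ij}e^{(l+1)\mu_i}.
\]
The map $z$ is a diffeomorphism onto the positive orthant. By the Vandermonde determinant, $w\mapsto\Gamma$ is a linear bijection.

Use $z$ as the coordinate. Failure of injectivity at a given pair $z\ne z'$ imposes $2k+3$ independent linear conditions on $\Gamma$, while the pairs form a manifold of dimension $2k+2$. Vanishing of the derivative at a given point in a given unit direction also imposes $2k+3$ conditions, with $2k+1$ free parameters. The exceptional matrices are thus smooth images of manifolds of lower dimension, and have measure zero. For all other $\Gamma$, the map is injective with injective derivative, so it has a positive lower Lipschitz constant on the compact ball.

The same argument applies to $H_2$. Nonsingularity of the two covariances is also open and dense, and we intersect these sets. Normalization is an invertible affine change of parameters that preserves $K$, so it preserves Assumption~\ref{as:tot}.

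(b) The tree is finite almost surely, and changing all signs preserves its distribution. Hence $\pi_\infty^*(a)=0$, $P_*a=0$ and $r_t^*=(1+t)\|a\|^2$. Apply Theorem~\ref{thm:opt}(a), divide by $t$, and let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under the mixed model, uniformly in the parameters,
\begin{gather*}
\Pr(x_{ij}=0)=e^{-\lambda_{ij}}\{1+O(N^{-2})\},\qquad
\Pr(x_{ij}=1)=\lambda_{ij}\{1+O(N^{-1})\},\\
\Pr(x_{ij}=2)\le\tfrac12\lambda_{ij}^2Ew_{ij}^2,\qquad
\Pr(x_{ij}\ge3)\le E\min\{(w_{ij}\lambda_{ij})^2,(w_{ij}\lambda_{ij})^3\}=o(N^{-2}).
\end{gather*}
There are $O_P(N)$ ones and $O_P(1)$ twos, and with probability tending to one there are no larger entries. The likelihood ratio against the Poisson model is therefore tight under the mixed model. Thus the mixed model is contiguous to the Poisson model, jointly for the parameters, the counts and the random split.

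The upper bounds use only convergence in probability and boundedness of the estimates, so they carry over. In the lower bound, the first two expansions show that the conditional density on a tree neighborhood changes by a factor $1+o(1)$. That proof therefore carries over as well.
\end{proof}

\end{document}
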